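# Minimal programs and the need for simulation: an answer to Meyer's truth-table problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic programming looks for short programs and pays for them with simulations. We ask whether unbounded simulations are still needed once an oracle recognizes the minimal programs. Meyer proved in 1972 that the set MIN of minimal programs is Turing-equivalent to $0''$, and asked whether it is truth-table equivalent to $0''$ in every Gödel numbering. We show that the answer is no. In one Gödel numbering, even the halting problem is not truth-table reducible to MIN. In another, $0''$ is not weakly truth-table reducible to MIN. In contrast, the answer is yes in every optimal (Kolmogorov) numbering: there, each $\Sigma_2$ set is printed by a finite automaton which reads rounded densities of MIN.

## 1 Introduction

Genetic programming (GP) addresses tasks which are not computable, such as finding a shortest program with a given behavior. Teytaud [15] models GP by iterative algorithms, which only have to converge to their answer. He recalls that a size optimizer, used as an oracle, solves a problem in $0'$, and he suggests a closer study of the Turing degrees involved. He also asks whether simulations can be removed from GP, and gives a time lower bound.

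These two questions meet in an old problem. Suppose that an oracle tells us whether a program is minimal, i.e. has no smaller equivalent. Meyer [9] showed that this oracle, denoted by MIN, decides the halting problem $0'$ and even the totality problem, of degree $0''$. His procedure consults the oracle and also *simulates* programs, with no computable bound on the duration. A reduction with a computable time bound is the same thing as a truth-table reduction. Meyer asked whether $\mathrm{MIN}\equiv_{tt}0''$ holds in every Gödel numbering.

Some specially built numberings have this property (Kinber [7], Schaefer [13]), and a bounded number of queries never suffices [4]. Further results on minimal programs are in [6, 13, 14]. To our knowledge, Meyer's question has remained open, both for Gödel numberings and for Kolmogorov numberings.

We answer the following questions:

- How strong is an approximate size optimizer? If the loss in size is computably bounded, it computes $0''$, even when it only handles total programs (theorem 1).
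- Can MIN replace simulation in a language whose program lengths are optimal up to an additive constant? Yes. Meyer's equivalence holds in all such languages, and the reduction runs no program at all (theorem 2).
- Can MIN replace simulation in every Gödel numbering? No (theorem 3). There is also a Gödel numbering in which no computable bound on the queries allows one to decide $0''$, however long one simulates (theorem 4).

The closest earlier ideas concern random strings. Kummer [8] proved that the strings which are random for plain Kolmogorov complexity form a truth-table complete set. We borrow his observation that a density can increase by a fixed amount only boundedly many times. His reduction finds its queries by simulation, and for disjunctive reductions such as his, no computable time bound works for all universal machines [1]. Our new ingredient is a code in which each part of the oracle stores the instructions for reading the next part. As a by-product, the PSPACE upper bound of [2] for prefix complexity fails for plain complexity (corollary 1).

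For the negative results, we take from Muchnik and Positselsky [10] the plan of designing a universal machine which forces the value of a truth table. We carry it out with Ramsey's theorem and a procedure which controls the number of minimal programs in a set.

## 2 Framework and notations

Programs, also called indices, are natural numbers. A *numbering* is a sequence $\varphi_0,\varphi_1,\dots$ of partial functions such that $(e,x)\mapsto\varphi_e(x)$ is partial computable. It is:

- a *Gödel numbering* if, for every numbering $\eta$, there is a total computable $f$ with $\varphi_{f(i)}=\eta_i$ for all $i$;
- *optimal* if, for every numbering $\eta$, there is a constant $a$ such that each $\eta_i$ has a $\varphi$-program at most $a(i+1)$.

Kolmogorov numberings are the Gödel numberings with linearly bounded translations, so they are optimal.

The *size* $|e|$ is a computable, nondecreasing and unbounded function of $e$. The two usual choices are $|e|=e$, as in the standard form of Meyer's problem, and the binary length $\lfloor\log_2(e+1)\rfloor$. We let

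$$\mathrm{MIN}=\{e:\ \varphi_{e'}\neq\varphi_e\text{ whenever }|e'|<|e|\}.$$

This set is $\Sigma_2$, hence many-one reducible to $0''$.

A Turing reduction is *weak truth-table* ($\le_{wtt}$) if its queries on input $x$ lie below a computable bound $u(x)$. It is *truth-table* ($\le_{tt}$) if moreover one can compute from $x$ a table of its answers for all subsets of $[0,u(x))$. By the limit lemma, a set is the limit of a computable sequence of guesses if and only if $0'$ computes it. See [12] for background.

We identify a partial function with its graph, whose elements are called *points*. We write $f{\restriction}t$ for the restriction of $f$ to $[0,t)$, $\mathbf 0$ for the total zero function, and $\#X$ for the cardinality of $X$. "C.e." means computably enumerable.

Section 3 deals with Turing reductions. Section 4 gives the positive answer for optimal numberings, and section 5 the negative answers for Gödel numberings. The three sections are independent.

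## 3 Standard case: unbounded simulation

In every Gödel numbering, with $|e|=e$, Meyer's arguments give $0'\le_{wtt}\mathrm{MIN}$ and $0''\le_T\mathrm{MIN}$ (see [9, 13]). The optimizers of [15, theorem 1] look weaker, since they are approximate and only accept total programs. They reach the same degree.

**Theorem 1 (Approximate optimizers).** *Let $\varphi$ be a Gödel numbering and let $C$ be computable. Suppose that, for every total program $e$,*

$$\varphi_{P(e)}=\varphi_e\quad\text{and}\quad |P(e)|\le C(\min\{|e'|:\varphi_{e'}=\varphi_e\}).$$

*Then $P$ computes $0''$, using queries on total programs only.*

Conversely, $0''$ computes an exact optimizer. The theorem implies that no deterministic iterative algorithm converges to such a $P(e)$ for all total $e$. This consequence is essentially known in inductive inference (see [3]), where the cancellation argument below is standard.

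**Proof:** We may assume that $C$ is nondecreasing.

Step 1: $P$ computes $0'$. It maps all programs for $\mathbf 0$ into a fixed finite set of programs for $\mathbf 0$. So it decides whether the total function "$s\mapsto1$ if machine $x$ halts within $s$ steps, and $0$ otherwise" equals $\mathbf 0$.

Step 2: It remains to decide whether a given c.e. set $W$ is infinite. By the recursion theorem, we find a program $p$ which knows its own size and computes the union of a growing binary string $\sigma$. At stage $s$, it does two things.

- Suppose that an uncancelled $q$ with $|q|\le C(|p|)$ halts within $s$ steps on the first position outside $\sigma$. Then $p$ cancels the least such $q$ and appends a bit different from its output.
- If a new element has entered $W$, then $p$ appends $0$.

Step 3: There are finitely many cancellations. Using $0'$, compute the string $\sigma^*$ obtained just after the last one (the empty string if there is none). Let $e$ be a program for the total function $f=\sigma^*000\cdots$.

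Step 4: If $W$ is infinite, then $\varphi_p=f$, so $|P(e)|\le C(|p|)$. If $W$ is finite, then $\sigma$ stabilizes. A program for $f$ is never cancelled, and it halts on the first position outside the final $\sigma$. Its size must therefore exceed $C(|p|)$, since otherwise another cancellation would occur. Hence $W$ is infinite if and only if $|P(e)|\le C(|p|)$. □

## 4 Optimal languages

Let $\mu(m)=2^{-m}\,\#(\mathrm{MIN}\cap[0,2^m))$ be the density of minimal programs.

**Theorem 2 (No simulation is needed).** *Let $\varphi$ be optimal and let $A$ be a $\Sigma_2$ set. There are an integer $c$ and a finite automaton with output which reads*

$$\lfloor4^c\mu(0)\rfloor,\ \lfloor4^c\mu(1)\rfloor,\ \lfloor4^c\mu(2)\rfloor,\ \dots$$

*and prints the characteristic sequence of $A$. It prints $A(x)$ after reading $O(x+1)$ symbols. In particular, $\mathrm{MIN}\equiv_{tt}0''$.*

We first solve an abstract coding problem. Infinitely many counters increase, outside our control, within a fixed range. We may *push* each counter once, which guarantees that it ends above its present value. The decoder sees only the final values. Below, $\tau(n)$ is the time at which counter $n$ is pushed.

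**Lemma 1 (Writing on counters).** *For each $R\ge1$ there is a finite automaton with the following property. Let $X$ be an oracle and let $A$ be c.e. in $X$. Let $d_t(n)\in\{0,\dots,R\}$ be $X$-computable and nondecreasing in $t$, with limit $d(n)$. Uniformly in $R$ and in indices for these data, there is a partial $X$-computable function $\tau$ such that, if*

$$d(n)>d_{\tau(n)}(n)\quad\text{for all }n\in\operatorname{dom}\tau,\tag{1}$$

*then the automaton, started in a suitable state, turns $d(0)d(1)\cdots$ into $A(0)A(1)\cdots$. It reads a constant number of symbols per printed bit.*

**Proof:**

Step 1: Segments. Choose $\beta$ such that $U=2^\beta-1\ge1+R\beta$. Cut $\mathbb N$ into consecutive segments $S_0,S_1,\dots$ of length $U^{R+1}$. Identify each segment with the words of length $R+1$ over $\{1,\dots,U\}$.

A word $w$ of length $\operatorname{len}(w)\le R+1$ is *full* in $S_x$ at time $t$ if $d_t(n)\ge\operatorname{len}(w)$ for every $n\in S_x$ extending $w$. A full word stays full. The empty word is full, and no word of length $R+1$ is ever full.

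Step 2: Pointers and messages. Segment $S_x$ has a *pointer* $w_x$, which is a full word, initially empty. We code a pointer on $R\beta$ bits, by writing each letter on $\beta$ bits and padding with zeros. Letters are nonzero, so the code determines the pointer. Extending a pointer only changes bits from 0 to 1.

The *message* of $S_x$ has $U$ bits: the current approximation to $A(x)$, then the code of $w_{x+1}$, then zeros. Its bits also change only from 0 to 1. Algorithm 1 defines $\tau$.

---
**Algorithm 1** Time $t$ of the encoder.

**for** $x=0,\dots,t$ **do**

1. While there is a letter $u$ such that bit $u$ of the message is 0 and $w_xu$ is full, replace $w_x$ by $w_xu$ for the least such $u$.
2. For each $u$ such that bit $u$ is 1, set $\tau(n)=t$ for all $n\in S_x$ which extend $w_xu$ and are not yet pushed.

**end for**

---

Step 3: An invariant. If a pushed counter $n\in S_x$ extends $w_xu$, then bit $u$ is 1 and $d_{\tau(n)}(n)\ge\operatorname{len}(w_x)$.

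Indeed, new pushes respect this because $w_x$ is full. Changes of the message preserve it. When the pointer moves to $w_xu$, bit $u$ is 0, so no pushed counter extends the new pointer.

Step 4: The limit. Each pointer moves at most $R$ times, so each pointer and each message stabilizes. Consider their final values.

If bit $u$ is 1, all counters extending $w_xu$ are pushed. By step 3 and eq. 1, the word $w_xu$ is full in the limit. If bit $u$ is 0, then $w_xu$ is not full in the limit, for otherwise it would be full at all late times and the pointer would move again.

Step 5: Decoding. By step 4, the final $w_x$ and the values $d(n)$ for $n\in S_x$ determine the final message of $S_x$. This message gives $A(x)$ and the final $w_{x+1}$. The automaton keeps a pointer in memory, reads one segment, prints one bit and replaces the pointer. Its initial state holds the final $w_0$. □

**Proof of theorem 2:**

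Step 1: Counters. Call $e$ *certified at time $t$* if $\varphi_e{\restriction}t\ne\varphi_{e'}{\restriction}t$ for all $e'$ with $|e'|<|e|$. This is decidable with $0'$. A certified program stays certified, and a program is eventually certified if and only if it is minimal.

For a parameter $c$, let $D_t(n)$ be the number of programs below $2^{n+3c}$ certified at time $t$, and put

$$d_t(n)=\lfloor D_t(n)/2^{n+c}\rfloor\in\{0,\dots,4^c\}.$$

The limit is $d(n)=\lfloor4^c\mu(n+3c)\rfloor$. Since $A$ is c.e. in $0'$, lemma 1 gives partial $0'$-computable functions $\tau_c$, uniformly in $c$. We show that eq. 1 holds for large $c$.

Step 2: Functions which realize the pushes. For each $s$, run the computation of $\tau_c(n)$ for $s$ steps, using as oracle the part of $0'$ enumerated in $s$ steps. Let $y_{c,n}\le\infty$ be the supremum of the outputs obtained (0 if there is none). If $\tau_c(n)$ is defined, these outputs are eventually correct, so $\tau_c(n)\le y_{c,n}<\infty$.

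For $j<2^{n+c+1}$, let $g_{c,n,j}$ be 0 on $[0,y_{c,n}+j)$ and undefined elsewhere. These functions are uniformly partial computable.

Step 3: Their programs. Form a single numbering, for all $c$ together, in which $g_{c,n,j}$ has number

$$2^c\bigl(2(2^{n+c+1}+j)+1\bigr)<2^{n+2c+3}.$$

These numbers are distinct, and all other numbers denote the empty function. Let $a$ be the optimality constant for this numbering.

Fix a program $z$ for $\mathbf 0$. Choose $c$ such that $2^c>8a$ and at most $2^c$ programs have size at most $|z|$. Then each $g_{c,n,j}$ has a $\varphi$-program below $2^{n+3c}$.

Step 4: Pushes succeed. Suppose that $t=\tau_c(n)$ is defined. The $2^{n+c+1}$ functions $g_{c,n,j}$ are then distinct. Their least programs are minimal and lie below $2^{n+3c}$.

All these functions agree with $\varphi_z$ on $[0,t)$. So such a program can be certified at time $t$ only if its size is at most $|z|$. At least $2^{n+c+1}-2^c\ge2^{n+c}$ of them are therefore certified after time $t$. This gives $d(n)>d_t(n)$.

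Step 5: The automaton skips $3c$ symbols and then follows lemma 1. To obtain $A(x)$, it suffices to count minimal programs below $2^{O(x+1)}$ and to run this automaton. This procedure halts with every oracle, so it is a truth-table reduction. Taking $A=0''$ gives the last claim. □

The lemma also applies to random strings. Let $V$ be an optimal machine for plain Kolmogorov complexity $C_V$, and let $R_V=\{y:C_V(y)\ge\operatorname{len}(y)\}$.

For prefix complexity, a decidable set which is polynomial-time truth-table reducible to the random strings of *every* optimal machine lies in PSPACE [2]. The same bound has been conjectured for plain complexity, and proved when short queries are forbidden (see [5]). Without that restriction it fails.

**Corollary 1 (Random strings).** *For every c.e. set $A$ and every optimal plain machine $V$, the tally set $\{1^{2^{x^2}}:x\in A\}$ is polynomial-time truth-table reducible to $R_V$. Hence no computable time bound covers all the decidable sets which are so reducible for every $V$.*

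**Proof:** Let $D_t(n)$ count the strings of length $n+2c$ known at time $t$ to be outside $R_V$. Put $d_t(n)=\lfloor D_t(n)/2^n\rfloor\le4^c$. Lemma 1, with no oracle, gives $\tau_c$.

Define a decompressor as follows. On input $1^c0y$, with $y$ of length $n$, it computes $t=\tau_c(n)$. It lists the strings of length $n+2c$ not known at time $t$ to be compressible, and outputs the one of rank $y$, if there is one.

For large $c$, every such output has complexity at most $n+c+O(1)<n+2c$. The list contains an incompressible string, so it has more than $2^n$ entries, and its first $2^n$ entries are compressible. This proves eq. 1.

Thus $A(x)$ is computed in time $2^{O(x+1)}$ from nonadaptive queries to $R_V$. This time is polynomial in $2^{x^2}$. For the last claim, take $A$ decidable and sufficiently hard, using the time hierarchy theorem. □

## 5 General languages

We now show that optimality cannot be dropped from theorem 2, and that neither of the two reductions recalled in section 3 can be upgraded to the next stronger type.

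**Theorem 3 (Simulation cannot be bounded).** *For either usual choice of size, there is a Gödel numbering such that $0'\not\le_{tt}\mathrm{MIN}$.*

**Theorem 4 (Queries cannot be bounded).** *For either usual choice of size, there are a Gödel numbering and a set $A\le_T0'$ such that $A\not\le_{wtt}\mathrm{MIN}$. In particular, $0''\not\le_{wtt}\mathrm{MIN}$.*

It suffices to treat $|e|=e$. For binary length, replace $\varphi$ by the Gödel numbering $\varphi'_e=\varphi_{\lfloor\log_2(e+1)\rfloor}$. Then $e$ is length-minimal for $\varphi'$ if and only if $\lfloor\log_2(e+1)\rfloor$ is a minimal index for $\varphi$.

We build $\varphi$ by enumerating graphs. At stage $s$, index $e$ *holds* a finite function $\varphi_{e,s}$, which can only grow. We often use the following fact: for a fixed finite function $f$, the truth value of $f=\varphi_{e,s}$ converges to that of $f=\varphi_e$.

The next lemma places an arbitrary function $\psi$ in a pool of indices, while fixing in advance the color of the set of minimal indices in the pool.

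**Lemma 2 (Forcing a color).** *From $L,M\ge1$ one can compute $k$ and $m$ with the following property. At some stage, suppose we are given a set $E$ of at most $L$ indices, a pool $Q$ of $m$ indices above $E$, a coloring of the subsets of $Q$ with at most $M$ colors, and an ongoing enumeration $\psi_s$ of a partial function $\psi$. Assume one of the following:*

- *(a) The indices of $Q$ hold the empty function, and $E$ contains indices for the empty function and for $\mathbf 0$.*
- *(b) The indices of $Q$ all hold the same initial part $\sigma$ of the enumeration of $\psi$, at least $4k$ further points of $\psi$ have appeared, and an index of $E$ holds $\sigma$ forever.*

*Then one can compute a color $\kappa$ and start an effective enumeration into $Q$ such that:*

- *(i) One index of $Q$ copies $\psi$. The others always hold subfunctions of $\mathbf 0$ in case (a), and of $\psi_s$ in case (b).*
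- *(ii) If the enumeration is never interrupted, the following set has color $\kappa$:*

$$Y=\{e\in Q:\ \varphi_e\ne\varphi_{e'}\text{ for all }e'\in E\cup Q\text{ with }e'<e\}.$$

**Proof:**

Step 1: Reduction to counting. Choose $k$ so large that

$$F=2kL+2L+5\quad\text{and}\quad K=2^k\quad\text{satisfy}\quad K\ge MF+L+2.$$

Apply the finite Ramsey theorem [11] successively to the cardinalities $1,\dots,MF$. For a computable $m$, this gives $H\subseteq Q$ with $\#H=2K+1$ such that the color of a subset of $H$ with at most $MF$ elements depends only on its cardinality.

Among the cardinalities $0,\dots,MF$, some $F+1$ share a color $\kappa$. Call their set $N=\{n_0<\dots<n_F\}$. We find $H$, $N$ and $\kappa$ by exhaustive search.

The indices of $Q\setminus H$ are left unchanged, so they duplicate an index of $E$. Then $Y\subseteq H$, and $\#Y$ is the number of functions computed in $H$ but not in $E$. It suffices to ensure that this number lies in $N$.

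Step 2: A supply of finite functions. In case (a), put $\gamma=\mathbf 0$ and $\sigma=\emptyset$, with the points of $\gamma$ in increasing order. In case (b), put $\gamma=\psi$, with its points in order of appearance.

Let $\rho_j$ consist of $\sigma$ and the next $2kj$ points of $\gamma$. Since $\binom{2k}{k}\ge K$, we can choose a family $\mathcal C_j$ of $K$ functions, each obtained by adding to $\rho_j$ exactly $k$ points of $\rho_{j+1}\setminus\rho_j$. No member of $\mathcal C_j$ contains another.

The *rivals* are $\psi$ and the $\varphi_e$ for $e\in E$. Their approximations increase. So each of the at most $L+1$ rivals takes at most one value in each $\mathcal C_j$.

Step 3: Alarms. Let $\ell_s$ be the greatest $\ell\le s$ such that $\psi_s{\restriction}\ell=\varphi_{e,s}{\restriction}\ell$ for some $e\in E$. Stage $s$ is an *alarm* if $\ell_s$ exceeds all previous values. There are infinitely many alarms if and only if $\psi$ is computed in $E$.

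Put $\theta_s=0$ if $\psi_s=\varphi_{e,s}$ for some $e\in E$, and $\theta_s=1$ otherwise. If $\theta_s=0$, then $\ell_s=s$, so $s$ is an alarm.

Step 4: The procedure. One index of $H$ copies $\psi$. The others are $K$ *anchors* and $K$ *floaters*.

Each anchor is assigned its own member of $\mathcal C_0$. It is first *idle* and holds $\sigma$. It may become *active* and hold its assigned function. It may then be *retired*, after which it copies $\gamma$.

The floaters work in phases $j=1,2,\dots$. When phase $j$ begins, they are all extended to $\rho_j$. To *raise* a floater is to extend it from $\rho_j$ to an unused member of $\mathcal C_j$. Let $\mathcal J$ consist of $\rho_j$ and the functions of the floaters raised in this phase. The current count is

$$\nu=n_0+\#\{f\in\mathcal J: f\text{ is not the current value of a rival}\}+\theta_s.\tag{2}$$

Phase 1 begins at once. Let $q$ be the number of points of $\psi$ at that moment.

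---
**Algorithm 2** Stage $s$ in a pool.

1. Retire every active anchor which holds the current value of a rival, and activate idle anchors as needed. Repeat until exactly $n_0$ anchors are active and none holds such a value.
2. If the current phase $j$ began before stage $s$, if $s$ is an alarm, and if $\#\psi_s\ge q+2kj$, begin phase $j+1$.
3. While $\nu\notin N$, raise a floater.

---

In case (b), phase $j$ begins with $\#\psi_s\ge q+2k(j-1)\ge\#\sigma+2k(j+1)$, so $\rho_{j+1}$ is available. All changes are extensions, and (i) holds.

By step 2, at most $L+1$ anchors are ever retired. Since $n_0+L+1\le K$, there are enough anchors, and the set of active anchors stabilizes.

Step 5: There are enough floaters. Fix a phase $j$. We count the unit increases of $\nu$, starting from $n_0$, which are not caused by raising.

- At the beginning of the phase, $\nu\le n_0+2$. This accounts for 2.
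- The middle term of eq. 2 increases only when a rival leaves a member of $\mathcal J$. Each rival takes at most two values in $\{\rho_j\}\cup\mathcal C_j$. This accounts for $2(L+1)$.
- Suppose that $\theta_s=0$ and $\theta_{s+1}=1$, where $s$ is not the first stage of the phase. Stage $s$ is an alarm which did not end the phase, so $q+2k(j-1)\le\#\psi_s<q+2kj$. This leaves at most $2k$ values for $\psi_s$. Choose $e\in E$ with $\varphi_{e,s}=\psi_s$. One of these two functions grows at stage $s+1$, so the pair $(e,\psi_s)$ never occurs again. Including the first stage, this accounts for $2kL+1$.

The total is at most $F$. After $u$ such increases we have $\nu\le n_u$. Indeed, $n_u+1\le n_{u+1}$, a raise adds at most 1, and raising stops when $\nu\in N$. Thus $\nu\le MF$ throughout.

With $r$ raised floaters, eq. 2 gives $\nu\ge(r+1)-(L+1)$. So $r\le MF+L\le K-2$. The loop in algorithm 2 therefore ends, and some floater always holds $\rho_j$.

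Step 6: Infinitely many phases. In this case there are infinitely many alarms, so $\psi$ is computed in $E$. Hence so is $\gamma$, in both cases (a) and (b).

The floaters and the retired anchors compute $\gamma$, and the idle anchors compute $\sigma$. The final active anchors compute $n_0$ distinct finite functions, none of which is a rival. Therefore $\#Y=n_0\in N$.

Step 7: A last phase. In this case $\mathcal J$ stabilizes. Its members are finite, so the middle term of eq. 2 converges to the number of its members which are not rivals.

Also, $\theta_s$ converges to 0 if $\psi$ is computed in $E$, and to 1 otherwise. This is clear when $\psi$ is finite. When $\psi$ is infinite, the phase can only last forever if there are finitely many alarms. Then $\psi$ is not computed in $E$, and eventually $\theta_s=1$.

The active anchors differ from the rivals and from the members of $\mathcal J$. The functions $\sigma$ and $\gamma$ are rivals, so they contribute nothing more. Hence $\#Y$ is the limit of the values of $\nu$ at the ends of the stages, and it lies in $N$. □

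Both constructions use the following scheme.

**Blocks.** Fix a Gödel numbering $\psi_1,\psi_2,\dots$. Put $\varphi_0=\emptyset$ and $\varphi_1=\mathbf 0$. Cut the other indices into computable consecutive blocks $I_i=[L_i,L_{i+1})$, with $L_1=2$. The last index of $I_i$ always copies $\psi_i$, so $\varphi$ is a Gödel numbering. At stage $s$ we process blocks $1,\dots,s$ in order.

Write $\mathrm{MIN}_i=\mathrm{MIN}\cap[0,L_i)$. Let $k_i,m_i$ be given by lemma 2 for

$$L=L_i+1,\qquad M=M_i=2^{(L_i+1)2^{L_i+1}}.$$

**Requirements.** We build a set $A$, and requirement $e$ must defeat the $e$-th candidate reduction of $A$ to MIN. In theorem 3, a candidate is a partial computable function giving a query bound and a table. In theorem 4, it is an oracle machine together with a partial computable query bound.

Requirement $e$ has a *starting block* $b$, initially $e+1$, and *witnesses* $\langle e,b,j\rangle$ for $0\le j\le L_b$. It is *ready* at stage $s\ge b$ if it has not acted with this $b$, and its partial function has converged within $s$ steps on all witnesses, with query bounds at most $L_{s+1}$.

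At the start of stage $s$, the least ready requirement $e$, if any, *acts*: it takes over blocks $b,\dots,s$. Each requirement $e'>e$ then loses its blocks and adds $s+1$ to its starting block.

By induction, each requirement acts finitely often. If its partial function is total, it acts with its final $b$ and keeps the corresponding blocks forever.

**Tables.** For a requirement with starting block $b$, a *table of level $i$* maps subsets of $[0,L_i)$ to $\{0,1\}^{L_b+1}$. A table of level $b$ has only $2^{L_b}$ arguments, so it misses some vector. For $i\ge b$, there are at most $M_i$ maps from subsets of $[0,L_i]$ to $\{0,1\}^{L_b+1}$.

**Proof of theorem 3:**

Step 1: Pools. Block $I_i$ consists of $i^2$ pools of $m_i$ indices, followed by its last index. Each takeover uses the rightmost unused pool. Unused pools hold the empty function. Only pairs with $e<b\le i$ can take over $I_i$, each at most once, so there are enough pools.

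At a takeover, the previous pool is closed. Its copy of $\psi_i$ continues, and its other indices are extended to $\mathbf 0$. This is possible by lemma 2(i).

Step 2: The action. Suppose that requirement $e$ takes over blocks $b,\dots,n$. The answers of its candidate on the witnesses form a table $T_{n+1}$ of level $n+1$.

For $i=n,n-1,\dots,b$, color each subset $Y$ of the new pool of $I_i$ by the following table of level $i$:

$$X\mapsto T_{i+1}(X\cup Y).$$

Start lemma 2(a) in this pool, with $E=[0,L_i)$ and $\psi=\psi_i$. Let $T_i$ be the color it announces.

Finally, choose a vector $v$ outside the range of $T_b$. Enumerate $\langle e,b,j\rangle$ into $A$ for those $j$ with $v_j=1$. The set $A$ is c.e.

Step 3: Verification. Suppose that the requirement keeps these blocks forever. In $I_i$, the indices to the left of the current pool compute the empty function. Those to its right compute $\mathbf 0$ or $\psi_i$, and the pool contains a copy of $\psi_i$. So $\mathrm{MIN}\cap I_i$ is exactly the set $Y$ of lemma 2. Therefore

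$$T_{i+1}(\mathrm{MIN}_{i+1})=T_i(\mathrm{MIN}_i)\qquad(b\le i\le n).\tag{3}$$

With oracle MIN, the candidate thus answers $T_b(\mathrm{MIN}_b)$ on the witnesses, whereas $A$ answers $v$. These vectors differ.

Every total candidate fails, so $A\not\le_{tt}\mathrm{MIN}$. Since $A$ is many-one reducible to $0'$, the theorem follows. □

For a weak truth-table reduction, the table is known only in the limit. It may change more often than a block has indices. We therefore recycle a single pool, using case (b) of the lemma.

**Proof of theorem 4:**

Step 1: Pools. Block $I_i$ now consists of a *base index* $L_i$, one pool of $m_i$ indices, and its last index. All of them always hold subfunctions of $\psi_{i,s}$. While it belongs to a requirement, the block receives tables $T_{i+1,s}$ of level $i+1$ and returns tables $T_{i,s}$ of level $i$.

Step 2: Resetting. The block is *reset* when it receives its first table after a takeover, and whenever the received table changes. Any procedure in the pool is stopped. The base index and all pool indices are extended to $\sigma=\psi_{i,s}$. The block is then *waiting*, and only its last index keeps growing.

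If $\psi_i$ gains $4k_i$ points outside $\sigma$, the block starts *running*. Color each subset $Y$ of the pool by the map

$$X\mapsto T_{i+1,s}(X\cup Y),\qquad X\subseteq[0,L_i].$$

Start lemma 2(b) with $E=[0,L_i]$ and $\psi=\psi_i$, and call the announced color $G$. The base index keeps $\sigma$ until the next reset.

Step 3: The returned table. Let $Z_s$ be the set of $p\in I_i$ such that $\varphi_{p,s}\ne\varphi_{p',s}$ for all $p'<p$. The block returns

$$T_{i,s}(X)=\begin{cases}T_{i+1,s}(X\cup Z_s)&\text{while waiting},\\ G\bigl(X\cup(Z_s\cap\{L_i\})\bigr)&\text{while running}.\end{cases}$$

Step 4: Convergence. Suppose that the block is never taken over again and that the received tables stabilize at $T_{i+1}$. We claim that the returned tables stabilize at a table $T_i$ satisfying eq. 3.

There is a last reset. Note that if $\varphi_p$ is finite, then membership of $p$ in $Z_s$ converges to membership in MIN.

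If the block waits forever, then $\psi_i$ is finite, and so are all functions of the block. Hence $Z_s$ converges to $\mathrm{MIN}\cap I_i$, and the claim holds.

Otherwise, the block eventually runs forever. Its base function is finite, so the guess about the base index converges correctly. Its last index is not minimal, since the pool contains a copy of $\psi_i$. By lemma 2, the set of minimal indices of the pool has color $G$. The claim holds again.

Step 5: The action. Suppose that requirement $e$ holds blocks $b,\dots,n$. At each stage $s$, it gives block $n$ the following table. Bit $j$ of $T_{n+1,s}(X)$ is 1 if the candidate machine, with oracle $X$, outputs 1 on $\langle e,b,j\rangle$ within $s$ steps, and is 0 otherwise. These finite tables stabilize.

Each block $i$ with $b\le i<n$ receives the table returned by block $i+1$ at the preceding stage, once that block has begun to return tables for this action.

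Let $v_s$ be the least vector outside the range of $T_{b,s}$. Guess that $\langle e,b,j\rangle\in A$ if and only if bit $j$ of $v_s$ is 1. Guess 0 before $v_s$ is defined, after the requirement loses these blocks, and on all numbers which are not witnesses.

Step 6: Verification. If the requirement keeps its blocks forever, apply step 4 to $i=n,\dots,b$ in turn. Then $T_{b,s}$ and $v_s$ stabilize, at $T_b$ and $v$ say. So the guesses converge in all cases and define a set $A\le_T0'$.

If the candidate were a weak truth-table reduction of $A$ to MIN, its answers on the final witnesses would be

$$T_{n+1}(\mathrm{MIN}_{n+1})=T_b(\mathrm{MIN}_b)\ne v,$$

a contradiction. Finally, $A$ is $\Sigma_2$, hence many-one reducible to $0''$, so $0''\not\le_{wtt}\mathrm{MIN}$. □

## 6 Conclusion

Whether knowledge of the minimal programs can replace simulation depends on the programming language.

- With unbounded simulation, all Gödel numberings behave alike. MIN has degree $0''$ by Meyer's theorem, and every optimizer of total programs with computably bounded loss computes $0''$ by theorem 1.
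- In every optimal numbering, simulation is unnecessary. Rounded densities of minimal programs reveal any given $\Sigma_2$ set to a finite automaton (theorem 2).
- In Gödel numberings in general, Meyer's question has a negative answer. The reduction $0'\le_{wtt}\mathrm{MIN}$ cannot always be made truth-table (theorem 3), and $0''\le_T\mathrm{MIN}$ cannot always be made weak truth-table (theorem 4).

The numberings of section 5 have translations of very fast growth, whereas theorem 2 assumes linear growth. We leave open where the boundary lies between these two rates.
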